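# The price of censoring augmentation for the Patient Weighted While-Alive estimand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ragni, Martinussen and Scheike estimate the patient weighted while-alive estimand by adding a linear prediction, based on $q$ features of each patient's history, to an inverse probability weighted estimator. Its variance is known in the limit. We study how closely any estimator can approach that variance with $n$ patients. We consider one treatment arm followed on $[0,1]$, with independent censoring that has a continuous survival function $K$. We assume bounded transition intensities and an integrability condition, which holds for bounded transformations of the event rate and for the cube root with finitely many event states. For the least favorable features, the minimax excess of $n$ times the mean squared error over the limiting variance is of order
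$$
\int_0^1\frac{1-K(s)}{K(s)}\,\min\Big\{\frac{q}{nK(s)},\,1-s\Big\}\,ds,
$$
up to a remainder of order $1/\{nK(1)^2\}$. The lower bound holds for every $n$ and $q$. The matching estimator needs $nK(1)\gtrsim\log n$, does not use $K$, and makes no assumption on the distribution of the features. Under uniform administrative censoring, its excess vanishes whenever $q=o(n)$ and $nK(1)/\log n\to\infty$, even if the features outnumber the complete cases. For processes without deaths, we also compute the exact bias of the least squares augmentation, which can be of order $q/\{nK(1)\}$.

## 1 Introduction

When recurrent events are stopped by death, a low event count may reflect a short life rather than an effective treatment. The Patient Weighted While-Alive (PWWA) estimand of Schmidli et al. (2023) therefore divides each patient's count by that patient's time alive. This ratio is unobserved for a censored patient, and the inverse probability weighted complete case (IPWCC) estimator discards the events recorded before censoring.

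Ragni et al. (2026) recover part of this information by regressing the outcome, at each censoring time, on features of the history. The approach goes back to Bang and Tsiatis (2000); see also Cortese and Scheike (2022, 2026) and Mao (2026). With the features and the censoring distribution held fixed, it cannot increase the asymptotic variance.

Two aspects of their study call for a finite-sample analysis. In their first simulation, the augmented estimator drifts downwards as features are added and censoring grows, and coverage falls to about 0.91. Their heart failure application adjusts for study center and takes the horizon to 3.9 years in a trial with 4 years of follow-up. Such a design combines many features with few complete cases.

Without censoring, the bias of least squares adjustment with many covariates is well understood (Newey and Robins, 2018; Lei and Ding, 2021). Corrections and higher-order analyses are given by Lu et al. (2023), Su et al. (2023), Zhao et al. (2024) and Kelley and Wager (2026). The closest lower bounds are those of Mou et al. (2022), for outcomes that go missing in a single stage. Their bounds hold up to constant factors, so they do not resolve an excess that is small relative to the efficient variance. They pose the problem of combining finite-sample second-order bounds with the exact first-order term. Asymptotic second-order bounds are known in other semiparametric models (Dalalyan et al., 2006).

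In this paper, we obtain such a finite-sample bound for censored recurrent events, together with an estimator that matches it. The limiting variance enters with coefficient one, and the remaining constants do not depend on $n$, $q$ or the censoring distribution. A single-stage analogy suggests that the number of complete cases should limit the number of features. It does not, because the while-alive outcome accumulates over time.

Section 2 gives the setting, and Section 3 the bias of the least squares augmentation. Sections 4 and 5 contain the lower bound and the new estimator. Section 6 treats administrative censoring, and Section 7 discusses limitations. Proofs are in the Appendices.

## 2 The estimand and its linear augmentation

We consider one treatment arm and choose the time unit so that the horizon is 1. Let $L$ be the baseline covariates, $T_D$ the time of death, $T=T_D\wedge1$, and $N(s)$ the number of events up to $s\wedge T_D$. The estimand is
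$$
\psi=\mathbb E(Y),\qquad Y=g\{N(1)/T\}.
$$
Fix $\bar\lambda>0$, $k_0\in\{1,2,\dots,\infty\}$ and $s_0\in[0,1)$. We assume the following throughout.

* **(A1)** The total intensity of events and death, given $L$ and the entire history, is at most $\bar\lambda$. A patient has at most $k_0$ events and does not die before $s_0$.
* **(A2)** The function $g$ is nondecreasing, with $g(0)=0<g(1)$. The envelope $G(s)=g\{k_0/(s\vee s_0)\}$ is square integrable on $(0,1)$, where $g(\infty)=\sup g$.
* **(A3)** The censoring time $\widetilde C$ is independent of the full data. Its survival function $K$ is continuous on $[0,1]$, with $K(0)=1$ and $\kappa=K(1)>0$.

Let $\mathcal P$ be the class of full-data laws satisfying (A1). No Markov or frailty structure is imposed. A bounded $g$ satisfies (A2) with $k_0=\infty$ and $s_0=0$. The cube root does so with $s_0=0$ and $k_0$ finite, as in the multi-state model of Ragni et al. (2026). The identity requires $k_0<\infty$ and $s_0>0$. The positive constants $c,C,C_0,C_1$ depend only on $(\bar\lambda,g,k_0,s_0)$, and $c,C$ may change from line to line.

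We observe $n$ independent patients, each up to $T\wedge\widetilde C$. Write
$$
\delta=\mathbb I(\widetilde C\ge T),\qquad J(r)=\mathbb I(T\wedge\widetilde C\ge r),\qquad \Lambda=-\log K,\qquad \nu=1/K-1 .
$$
A *feature process* $W_r\in\mathbb R^q$ is any known, jointly measurable function of $r$, $L$ and the history before $r$. The best linear censoring augmentation has asymptotic variance
$$
V_W(P)=\operatorname{var}(Y)+\int_0^1\sigma_W^2(r)\,d\nu(r),\qquad
\sigma_W^2(r)=\inf_{\gamma_0,\gamma}\mathbb E\big[\mathbb I(T\ge r)(Y-\gamma_0-\gamma^TW_r)^2\big]. \tag{1}
$$
This is the variance in Theorem 4.1 of Ragni et al. (2026), specialized to one arm. It is at most the IPWCC variance, and it is the efficiency bound when the linear prediction is correct. We measure an estimator by its *excess*
$$
\Delta_W(\widehat\psi,P)=n\,\mathbb E(\widehat\psi-\psi)^2-V_W(P).
$$
The results are expressed through
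$$
\mathcal E=\mathcal E(n,q,K)=\int_0^1\nu(s)\rho(s)\,ds,\qquad \rho(s)=\min\Big\{\frac q{nK(s)},\,1-s\Big\}. \tag{2}
$$

## 3 Bias of the least squares augmentation

Let $K_n$ be the Kaplan–Meier estimator of $K$, and $\overline W_r$ the average of the features over the risk set. Let $H(r)$ be the orthogonal projection onto the column space of the matrix with rows $J_i(r)(W_{ir}-\overline W_r)^T$. In one arm, the estimator of Ragni et al. (2026) is
$$
\widehat\psi^{LS}=\frac1n\sum_{j:\delta_j=1}\frac{Y_j}{K_n(T_j)}\Big\{1+\sum_{i:\delta_i=0}H_{ij}(\widetilde C_i)\Big\}. \tag{3}
$$
Here a patient followed to the horizon counts as complete. We have also multiplied their displayed regression coefficient by $K_n(r)$, as in Cortese and Scheike (2026), so that it estimates the minimizer in (1).

**Theorem 3.1.** *Suppose there are no deaths in $[0,1]$. Let $n_c$ be the number of complete cases, and let $H^{(k)}$ be the matrix $H$ at the censoring time when $k$ patients are at risk. On $\{n_c\ge1\}$,*
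$$
\mathbb E(\widehat\psi^{LS}\mid n_c)-\psi=-\sum_{k=n_c+1}^n\frac{\mathbb E\big(\sum_jH^{(k)}_{jj}Y_j\mid n_c\big)}{k(k-1)}\le0. \tag{4}
$$
*Suppose further that $W_r$ includes $p\ge1$ baseline covariates that have a joint density and are independent of $Y$. Then, with $n_0=\lceil n\kappa\rceil$,*
$$
\mathbb E(\widehat\psi^{LS}-\psi)^2\ge\tfrac12\,\psi^2(p\wedge n_0)^2\Big(\frac1{n_0}-\frac1n\Big)^2. \tag{5}
$$
*If these covariates are the only features and $n_c\ge p$, then (4) equals $-p\psi(1/n_c-1/n)$.*

The proof is in Appendix A.

*Remarks*

(i) Formula (4) is a censored-data version of the own-observation bias of Newey and Robins (2018). A censored patient enters the regression that predicts his or her own outcome, with a weighted response of zero.

(ii) The theorem suggests the approximation $-q\psi(1/\kappa-1)/n$. We compare it below with Table 1 of Ragni et al. (2026), using the control arm with frailty variance 0.5, and taking $n=500$ and $\psi=0.776$. Their simulation has deaths and prognostic features, so this is an illustration and not an application of the theorem.

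| $\kappa$ | $q$ | Reported mean minus IPWCC mean | Approximation | Reported coverage |
|---|---|---|---|---|
| $e^{-0.75}$ | 2 | −0.004 | −0.003 | 0.955 |
| $e^{-0.75}$ | 3 | −0.006 | −0.005 | 0.941 |
| $e^{-1.5}$ | 2 | −0.013 | −0.011 | 0.941 |
| $e^{-1.5}$ | 3 | −0.020 | −0.016 | 0.911 |

## 4 A lower bound for all estimators

Centering the response or splitting the sample would reduce this bias. The next result gives the cost that no such repair can remove. The hard case is a multicenter study in which each patient has at most one event.

**Theorem 4.1.** *Assume (A1)–(A3), and let $n,q\ge1$. Let $L$ take values in $\{1,\dots,q\}$, and let $W_r$ have components $\mathbb I\{L=l,\ N(r-)=0\}$, $l=1,\dots,q$. Let $\widehat\psi$ be any estimator, possibly using $K$, and put $b=\sup_{P\in\mathcal P}|\mathbb E\widehat\psi-\psi|$. Then*
$$
\sup_{P\in\mathcal P}\Delta_W(\widehat\psi,P)\ \ge\ c\,\mathcal E(n,q,K)-C\min\Big\{\frac1{n\kappa^2},\ \frac b\kappa\Big\}. \tag{6}
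$$

The proof is in Appendix B.

*Remarks*

(i) The subtracted term allows for gains from shrinkage. It is at most $C/(n\kappa^2)$ whatever the value of $q$, and it is zero for unbiased estimators.

(ii) The linear prediction is correct for every law used in the proof. Thus (6) also bounds the excess over the semiparametric efficiency bound.

(iii) The proof applies the integration by parts behind the van Trees inequality (Gill and Levit, 1995) twice. The first application follows a path whose score is exactly the efficient influence function, which yields $V_W$ with coefficient one. The second follows a direction determined by the observed imbalance of censoring between centers, which yields $\mathcal E$.

## 5 An estimator that attains the bound

Define the *running outcome*
$$
U_s=g\{N(s)\}\,\mathbb I(T_D>s)+Y\,\mathbb I(T_D\le s).
$$
It is the value that $Y$ would take if nothing more happened after $s$. It is nondecreasing, is observed until censoring, and ends at $U_1=Y$. Its increments can therefore be weighted separately, as is done for costs and event counts (Bang and Tsiatis, 2000; Ghosh and Lin, 2000).

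Discard at most four patients, and divide the rest into five groups of size $m$, indexed modulo 5. In each step below, $R(s)$ is the number at risk in the group being used. For each $a$, proceed as follows.

**Step 1 (weights, from group $a+1$).** Put
$$
v(s)=\prod_{i:\,\delta_i=0,\ \widetilde C_i\le s}\Big\{1+\frac1{R(\widetilde C_i)}\Big\},\qquad \chi(s)=\mathbb I\{(1-s)R(s)\ge q\}.
$$

**Step 2 (prediction, from group $a+2$).** For each patient $j$ at risk at time $r$, put
$$
x_j=(1,U_{j,r-},W_{jr}^T)^T,\qquad y_j=\int_{[r,1]}\frac{v(s)}{v(r)}\,\chi(s)\,\mathbb I(\widetilde C_j\ge s)\,dU_{js}.
$$
At a new point $x$, use the predictor of Forster and Warmuth (2002),
$$
\widehat y(x)=(1-x^TA_xx)\;x^TA_x\sum_jx_jy_j,\qquad A_x=\Big(xx^T+\sum_jx_jx_j^T\Big)^+, \tag{7}
$$
where $+$ denotes the Moore–Penrose inverse.

**Step 3 (augmentation, in group $a$).** For a patient at risk at $r$, form $x_i$ as in Step 2 and put $f_i(r)=U_{i,r-}+\widehat y(x_i)$. Let $\bar f(r)$ be the average over the risk set. Let $\mathcal C$ be the set of censored patients with $R(\widetilde C_i)\ge2$. Define
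$$
w(s)=\prod_{i\in\mathcal C:\ \widetilde C_i\le s}\frac{R(\widetilde C_i)}{R(\widetilde C_i)-1},\qquad
\widehat\psi_a=\frac1m\sum_i\delta_iw(T_i)Y_i+\frac1m\sum_{i\in\mathcal C}w(\widetilde C_i)\{f_i(\widetilde C_i)-\bar f(\widetilde C_i)\}.
$$

The estimator is $\widehat\psi^{*}=\frac15\sum_a\widehat\psi_a$. Step 2 is needed only at the censoring times of group $a$.

**Theorem 5.1.** *Assume (A1)–(A3). There is a constant $C_0$ such that, if $n\ge10$ and $n\kappa\ge C_0\log n$, then for every $q\ge1$, every feature process $W_r\in\mathbb R^q$ and every $P\in\mathcal P$,*
$$
|\mathbb E\widehat\psi^{*}-\psi|\le n^{-4},\qquad
\Delta_W(\widehat\psi^{*},P)\le C\,\mathcal E(n,q,K)+\frac C{n\kappa}\int_0^1\frac{ds}{K(s)}. \tag{8}
$$

The proof is in Appendix C. Since $1\le\int_0^1ds/K\le1/\kappa$, Theorems 4.1 and 5.1 combine as follows.

**Corollary 5.2.** *There is a constant $C_1$ such that, under the conditions of Theorem 5.1 and if $\mathcal E\ge C_1/(n\kappa^2)$,*
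$$
c\,\mathcal E\le\sup_W\,\inf_{\widehat\psi}\,\sup_{P\in\mathcal P}\Delta_W(\widehat\psi,P)\le C\,\mathcal E,
$$
*where $W$ ranges over $q$-dimensional feature processes. If the infimum is restricted to estimators with absolute bias at most $1/n$, it suffices that $\mathcal E\ge C_1(n\kappa)^{-1}\int_0^1ds/K$.*

*Remarks*

(i) The linear prediction may be misspecified. The features need no moments, no bound on leverage and no invertible covariance matrix. This generality comes from (7); see Mourtada et al. (2021), and Yang et al. (2023) for its use with pseudo-outcomes.

(ii) The two terms in $\rho(s)$ correspond to two ways of treating the increment $dU_s$. Learning its regression costs $q/\{nK(s)\}$, whereas ignoring it costs $1-s$. Up to constants, the switch $\chi$ selects the cheaper one.

(iii) Of any two groups, exactly one is used to train the other. This makes their augmentation errors exactly uncorrelated, with no stability condition on the predictor. Su et al. (2023) use a different decorrelation scheme for uncensored experiments.

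## 6 Administrative censoring

For a fixed $K$ with $\kappa<1$, the quantity $\mathcal E$ is of order $\min(q/n,1)$. The dependence on $K$ matters when the horizon approaches the end of the study.

Uniform accrual up to the closing date gives $K(s)=1-(1-\kappa)s$. For $\kappa\le1/2$ and $\alpha=q/n\le1$,
$$
\mathcal E(n,q,K)\asymp\min\Big\{\frac q{n\kappa},\ \sqrt{\frac qn}\Big\}, \tag{9}
$$
with numerical constants. To see this, put $x=1-s$, so that $(\kappa+x)/2\le K\le\kappa+x$. The integrand in (2) is at most $4\alpha/(\kappa+x)^2$, and also at most $\min(4\alpha/x^2,2)$. This gives the upper bound. For the lower bound, integrate over $x_0/4\le x\le x_0/2$, where $x_0=\kappa\vee\sqrt\alpha$. There the integrand is of order $\alpha/x_0^2$.

Theorem 5.1 now gives $\Delta_W(\widehat\psi^{*},P)\le o(1)$, uniformly in $W$ and $P$, whenever
$$
q=o(n)\qquad\text{and}\qquad n\kappa/\log n\to\infty .
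$$

For comparison, fix an event process with no deaths and $\psi>0$. Let $W_r$ consist of $U_{r-}$ and $q-1\ge1$ independent Gaussian covariates, and suppose $n\kappa\ge1$. Bounds (C1) and (C2) in Appendix C give $V_W\le C\log(1/\kappa)\le C\log n$. By (5), $n\mathbb E(\widehat\psi^{LS}-\psi)^2/V_W\to\infty$ whenever
$$
n\kappa=o\big(q\sqrt{n/\log n}\big).
$$
In this example, the least squares augmentation needs at least of the order of $q\sqrt{n/\log n}$ complete cases. For $\widehat\psi^*$ with $q=o(n)$, any number growing faster than $\log n$ suffices.

As a concrete case, take $\kappa=n^{-1/4}$ and $q=\lceil n^{4/5}\rceil$. There are about $n^{3/4}$ complete cases, fewer than the number of features. The mean squared error of $\widehat\psi^{LS}$ in the example does not tend to zero. The minimax excess in Corollary 5.2 is of order $n^{-1/10}$, and $\widehat\psi^{*}$ attains it.

## 7 Discussion

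Under (A1)–(A3), the variance promised by linear censoring augmentation can be reached far beyond the range in which the least squares estimator reaches it. In the range of Corollary 5.2, the remaining cost is (2), and no estimator improves on it by more than a constant factor in the worst case.

The constants multiplying $\mathcal E$ in the two bounds are not matched, and we have not studied $\widehat\psi^{*}$ numerically or constructed confidence intervals for it. The results apply to each arm separately. They do not cover the additional baseline adjustment that borrows covariates from the other arm, covariate-dependent censoring, or the identity transformation when deaths can occur arbitrarily early.

## Appendix A: Proof of Theorem 3.1

Condition on the full data and on the ordered censoring times in $[0,1)$. With no deaths, the patients are censored in uniformly random order, and $K_n(1)=n_c/n$. The IPWCC part of (3) is the mean over the complete cases, whose conditional expectation is $n^{-1}\sum_iY_i$.

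Consider the censoring time with $k$ patients at risk, and condition also on this risk set. The censored patient $i$ is uniform in it. Each other member is then a complete case with probability $n_c/(k-1)$. The contribution $n_c^{-1}\sum_j\delta_jH^{(k)}_{ij}Y_j$ therefore has expectation
$$
\frac1{k(k-1)}\sum_{i\ne j}H^{(k)}_{ij}Y_j=-\frac1{k(k-1)}\sum_jH^{(k)}_{jj}Y_j,
$$
because the columns of $H^{(k)}$ sum to zero. This proves (4).

Let $H'$ be the projection formed from the $p$ covariates alone. Then $H^{(k)}_{jj}\ge H'_{jj}$. Moreover, $H'$ has trace $p\wedge(k-1)$ almost surely and is independent of the outcomes. Since $Y\ge0$, the numerator in (4) is at least $\psi\{p\wedge(k-1)\}$, with equality if there are no other features. Summing over $k$ gives the last assertion.

It also shows that, for $1\le n_c\le n_0$, the absolute conditional bias is at least $\psi(p\wedge n_0)(1/n_0-1/n)$. The same holds for $n_c=0$, since then $\widehat\psi^{LS}=0$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Jensen's inequality now gives (5). $\square$

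## Appendix B: Proof of Theorem 4.1

We use laws with at most one event and no deaths. After rescaling, we may take $g(1)=1$, so that $Y=N(1)$. We may assume that $\mathcal E>0$ and that $\widehat\psi$ has finite maximal mean squared error. Put $\alpha=q/n$.

### B.1 Time blocks

For $k\in\mathbb Z$, let $\nu_k=2^k$, $K_k=1/(1+\nu_k)$, and
$$
B_k=\{s\in[0,1]:\nu_k\le\nu(s)<2\nu_k\}.
$$
This is an interval, of length $\ell_k$, say. If $\ell_k>0$, its left endpoint $r_k$ satisfies $\nu(r_k)=\nu_k$, and $K_k\ge\kappa$. Put $c_k=\min(\ell_k,\alpha/K_k)$. We claim that
$$
\mathcal E\le144\sum_k\nu_k\ell_kc_k. \tag{B1}
$$

On $B_k$ we have $\nu\le2\nu_k$, $1/K\le2/K_k$ and $1-s\le\sum_{j\ge k}\ell_j$. Hence
$$
\mathcal E\le4\sum_k\nu_k\ell_k\min\Big(\frac\alpha{K_k},\sum_{j\ge k}\ell_j\Big).
$$
For each $k$, choose $j\ge k$ to maximize $(4/3)^{j-k}\ell_j$. This maximum is at least $\ell_k$ and at least $\frac14\sum_{i\ge k}\ell_i$. As $K_j\le K_k$, the $k$th summand is at most
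$$
4(16/9)^{j-k}\nu_k\ell_jc_j=4(8/9)^{j-k}\nu_j\ell_jc_j.
$$
Summing the geometric series over $k\le j$ gives (B1).

From now on, $k$ ranges over a finite set of blocks of positive length, chosen so that $\Sigma=\sum_k\nu_k\ell_kc_k\ge\mathcal E/288$.

### B.2 The submodel

Let $\lambda_+=\bar\lambda\wedge1$, $\lambda_-=e^{-4}\lambda_+$ and $\eta=\lambda_-/(2e)$. The parameters are $\theta_{lk}\in[-1,1]$ and $\tau\in[-\eta\kappa,\eta\kappa]$.

In center $l$ the event hazard is $\lambda_l(s)$, and $\mathbb P(L=l)=\pi_l$ is proportional to $e^{u_l}$. Write $Q_l(s)=\exp(-\int_s^1\lambda_l)$. At $\tau=0$, set $u_l=0$ and
$$
\log\lambda_l=\log\lambda_+-2+\sum_k\theta_{lk}\mathbb I_{B_k}.
$$
For other values of $\tau$, solve
$$
\partial_\tau\log\lambda_l(s)=\frac{Q_l(s)}{K(s)},\qquad \partial_\tau u_l=1-Q_l(0). \tag{B2}
$$
The right-hand sides are smooth, bounded functions of $\log\lambda_l$ in the supremum norm. The solution therefore exists and is continuously differentiable in $(\theta,\tau)$. As $|\tau|\le\kappa$, we have $\lambda_-\le\lambda_l\le\lambda_+$ and $\pi_l\le e^2/q$. In particular, all these laws belong to $\mathcal P$.

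We need the effect of changing the initial condition. Perturb $\log\lambda_l$ at $\tau=0$ in a direction $h^0$. Let $h$ and $\dot u$ be the resulting derivatives of $\log\lambda_l$ and $u_l$. Then
$$
\partial_\tau h(s)=-\frac{Q_l(s)}{K(s)}\int_s^1\lambda_lh,\qquad \partial_\tau\dot u=Q_l(0)\int_0^1\lambda_lh.
$$
Gronwall's inequality gives $\|h\|_1\le e\|h^0\|_1$, and hence
$$
|h(s)-h^0(s)|\le e\eta\,\frac{\kappa}{K(s)}\|h^0\|_1,\qquad|\dot u|\le e\eta\kappa\|h^0\|_1. \tag{B3}
$$

Let $dM=dN-\{1-N(s-)\}\lambda_L(s)\,ds$. The conditional mean of $Y$ given the history at $s$ is
$$
\mu_s=1-\{1-N(s)\}Q_L(s),\qquad d\mu=Q_L\,dM.
$$
Thus $\mu_{r-}$ is affine in $W_r$, and $\sigma_W^2(r)=\mathbb E(Y-\mu_r)^2$.

Put $\xi(s)=1-\mathbb I(\widetilde C>s)/K(s)$. This is a mean-zero martingale with variance $\nu(s)$, independent of the full data. Define
$$
\phi=\mu_0+\int_0^1\{1-\xi(s)\}\,d\mu_s=\frac{\delta Y}\kappa+\int_0^1\mu_r\,d\xi(r). \tag{B4}
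$$
The two expressions agree by integration by parts. By (B2), the score for $\tau$ from one observation is $\phi-\psi$. The corresponding full-data score is $\mu_0-\psi+\int d\mu/K$, and its covariance with $Y$ is $\partial_\tau\psi$. The martingale isometry and Fubini's theorem give
$$
\operatorname{var}(\phi)=\partial_\tau\psi=\operatorname{var}(\mu_0)+\mathbb E\int_0^1\frac{d\langle\mu\rangle_s}{K(s)}=V_W. \tag{B5}
$$

### B.3 Separating the first-order term

Give $\tau/(\eta\kappa)$ and all the $\theta_{lk}$ independent priors with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This density has Fisher information 10. Let $\zeta$ and $\zeta_{lk}$ be the prior scores for $\tau$ and $\theta_{lk}$, so that $\mathbb E\zeta^2=10/(\eta\kappa)^2$. Expectations now include the prior.

Let $\Phi=n^{-1}\sum_i\phi_i$. The joint density of parameters and data has $\tau$-score $n(\Phi-\psi)+\zeta$. Integration by parts in $\tau$, with (B5), gives
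$$
\mathbb E\big[(\widehat\psi-\psi)\{n(\Phi-\psi)+\zeta\}\big]=\mathbb EV_W.
$$
There are no boundary terms, because the prior density vanishes at the endpoints. The interchanges here and below are valid because, for fixed $n$, the likelihood ratios and their derivatives are bounded.

Given the parameters, $\Phi$ has mean $\psi$ and variance $V_W/n$. Completing the square in two ways, we obtain
$$
\begin{aligned}
n\mathbb E(\widehat\psi-\psi)^2-\mathbb EV_W
&=n\mathbb E(\widehat\psi-\zeta/n-\Phi)^2-\mathbb E\zeta^2/n\\
&=n\mathbb E(\widehat\psi-\Phi)^2-2\mathbb E\{(\widehat\psi-\psi)\zeta\}.
\end{aligned}
$$
The subtracted terms are at most $C/(n\kappa^2)$ and $Cb/\kappa$, respectively. It therefore suffices to prove that
$$
n\,\mathbb E(F-\Phi)^2\ge c\,\Sigma \tag{B6}
$$
for every square integrable function $F$ of the data and $\tau$.

### B.4 The second-order term

Define
$$
a_{lk}=c_k\sum_{i:L_i=l}\xi_i(r_k),\qquad D=\sum_{l,k}a_{lk}\frac{\partial}{\partial\theta_{lk}}.
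$$
The $a_{lk}$ are functions of the observed data alone. Let $S$ be the result of applying $D$ to the logarithm of the joint density. Integrating by parts in $\theta$, with the data and $\tau$ fixed, gives
$$
\mathbb E\{(F-\Phi)S\}=\mathbb E(D\Phi). \tag{B7}
$$

*The right-hand side of (B7).* Let $h_{lk}$ be the derivative $h$ in center $l$ for $h^0=\mathbb I_{B_k}$. For a patient in that center,
$$
\frac{\partial\mu_r}{\partial\theta_{lk}}=\{1-N(r)\}Q_l(r)\int_r^1\lambda_lh_{lk}.
$$
By (B3), for $r\le r_k$ its mean given the center and the parameters is
$$
Q_l(0)\int_r^1\lambda_lh_{lk}\ge e^{-1}(\lambda_--e\eta)\ell_k=c\,\ell_k.
$$
Differentiate the second expression in (B4). Products involving two different patients have mean zero. The isometry for $\xi$ then gives
$$
\mathbb E(D\Phi)=\sum_kc_k\int_0^{r_k}\mathbb E\Big(\frac{\partial\mu_r}{\partial\theta_{Lk}}\Big)\,d\nu(r)\ge c\,\Sigma. \tag{B8}
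$$

*The second moment of $S$.* Let $n_l$ be the size of center $l$. Let $h_l$ and $\dot u_l$ be the derivatives for $h_l^0=\sum_ka_{lk}\mathbb I_{B_k}$, and note that $\|h_l^0\|_1^2\le\sum_ka_{lk}^2\ell_k$. Then $S=S_1+S_2+S_3$, where
$$
S_1=\sum_{l,k}a_{lk}\zeta_{lk},\qquad
S_2=\sum_l(n_l-n\pi_l)\dot u_l,\qquad
S_3=\sum_i\int_0^1\mathbb I(\widetilde C_i\ge s)h_{L_i}(s)\,dM_i(s).
$$
Given the parameters and the $L_i$, the vectors $(a_{lk})_k$ are independent across $l$ and have mean zero. Also, $\dot u_l$ is linear in $(a_{lk})_k$. Thus cross terms between centers vanish in $\mathbb ES_1^2$ and $\mathbb ES_2^2$.

For $S_1$, use $\pi_l\le e^2/q$ and then the independence of the prior scores. With $\xi$ an independent copy of the censoring martingale,
$$
\mathbb ES_1^2\le\frac{e^2n}q\sum_l\mathbb E\Big\{\sum_kc_k\xi(r_k)\zeta_{lk}\Big\}^2\le Cn\sum_kc_k^2\nu_k.
$$

For $S_2$, the binomial moments give $\mathbb E\{n_l(n_l-n\pi_l)^2\mid\theta,\tau\}\le n\pi_l(1+n\pi_l)$. With (B3), this yields
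$$
\mathbb ES_2^2\le Cn\kappa^2(1+1/\alpha)\sum_kc_k^2\nu_k\ell_k\le Cn\sum_kc_k^2\nu_k\ell_k(1+K_k/\alpha).
$$

For $S_3$, let $R_l(s)=\#\{i:L_i=l,\ \widetilde C_i\ge s\}$. Conditioning on the parameters and on all $L_i$ and $\widetilde C_i$ gives $\mathbb ES_3^2\le\sum_l\mathbb E\int_0^1h_l^2R_l\,ds$. Expanding the sums over patients, we find
$$
\sum_l\mathbb E\{a_{lk}^2R_l(s)\}\le c_k^2\nu_k\sum_l\mathbb E\{n_l+n_l(n_l-1)K(s)\}\le Cnc_k^2\nu_k\{1+K(s)/\alpha\}.
$$
By (B3),
$$
h_l(s)^2\le2\sum_ka_{lk}^2\Big\{\mathbb I_{B_k}(s)+\ell_k\frac{\kappa^2}{K(s)^2}\Big\}.
$$
We have $K\le K_k$ on $B_k$, and $(\kappa/K)^2(1+K/\alpha)\le1+K_k/\alpha$ everywhere. Hence $\mathbb ES_3^2\le Cn\sum_kc_k^2\nu_k\ell_k(1+K_k/\alpha)$.

Since $\ell_k\le1$ and $c_k(1+\ell_kK_k/\alpha)\le2\ell_k$, the three bounds give $\mathbb ES^2\le Cn\Sigma$. The Cauchy–Schwarz inequality in (B7), together with (B8), proves (B6). The maximal excess is at least its prior average, so (6) follows. $\square$

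## Appendix C: Proof of Theorem 5.1

### C.1 Preliminary bounds

The jumps of $U$ have intensity at most $\bar\lambda$, and a jump at time $s$ has size at most $G(s)$. Split $U$ into its martingale and its compensator. For any bounded deterministic $\omega$, and conditionally on the history before $r$, this gives
$$
\Big|\mathbb E\int_r^1\omega\,dU\Big|\le\bar\lambda\int_r^1|\omega|G\,ds,\qquad
\mathbb E\Big(\int_r^1\omega\,dU\Big)^2\le2\bar\lambda(1+\bar\lambda)\int_r^1\omega^2G^2\,ds. \tag{C1}
$$
In particular, $\mathbb EY^2\le C$ and $V_W\le C/\kappa$.

For $z=\nu$ and for $z=\nu\rho$, we have $z(s)\le2z(s')$ whenever $s\le1/4\le s'\le1/2$. Thus $z\le8\int_0^1z$ on $[0,1/4]$. Since $G$ is nonincreasing, $G^2\le4\int_0^1G^2$ on $[1/4,1]$. Therefore
$$
\int_0^1G^2z\,ds\le C\int_0^1z\,ds,\qquad z\in\{\nu,\ \nu\rho\}. \tag{C2}
$$

**Lemma C.1.** *Form $R$ and $v$ as in Step 1 from $m'\in\{m-1,m\}$ patients. Let $\Omega$ be the event that*
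$$
\tfrac12e^{-\bar\lambda}m'K(s)\le R(s)\le2m'K(s)\quad\text{for all }s\le1.
$$
*For $r\le s$, put $X_{r,s}=v(s)K(s)/\{v(r)K(r)\}$. If $C_0$ is large enough, then $\mathbb P(\Omega^c)\le n^{-8}$, $X_{r,s}\le n$, and*
$$
\mathbb E(X_{r,s}-1)^2\le\frac C{n\kappa},\qquad \mathbb EX_{r,s}^2\le1+\frac C{n\kappa}.
$$

*Proof.* The count $R(s)$ lies between $\#\{i:T_i=1,\widetilde C_i\ge s\}$ and $\#\{i:\widetilde C_i\ge s\}$. The right-continuous versions of these counts, divided by $K(s)$, are martingales. Doob's inequality, applied to their exponentials, extends the binomial Chernoff bounds at $s=1$ to the whole path. As $\mathbb P(T=1)\ge e^{-\bar\lambda}$, we get $\mathbb P(\Omega^c)\le2e^{-cn\kappa}\le n^{-8}$.

The values of $R$ at distinct censoring times are distinct, so $1\le v\le m'+1\le n$.

Let $M^C$ be the number of censorings minus $\int R\,d\Lambda$. Let $\iota(s)$ be the predictable indicator that the lower bound defining $\Omega$ holds at $s$. The stochastic exponential $X'$ of $\int_r^{\cdot}(\iota/R)\,dM^C$ is a martingale with mean one. It is bounded by $n$ and agrees with $X_{r,\cdot}$ on $\Omega$. It satisfies
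$$
\mathbb E(X'_s)^2\le1+\frac{2e^{\bar\lambda}}{m'}\int_r^s\mathbb E(X'_u)^2\,d\nu(u).
$$
Gronwall's inequality gives $\mathbb E(X'_s)^2\le1+C/(n\kappa)$. The event $\Omega^c$ adds at most $n^{-6}$ to either moment. $\square$

The next lemma extends the inequality of Forster and Warmuth (2002) to biased responses, while keeping coefficient one on the best linear risk.

**Lemma C.2.** *Let $(x_j,y_j,y_j^*)$, $j=0,\dots,k$, be independent and identically distributed, with $x_j\in\mathbb R^d$ and $\mathbb E(y^*_0)^2<\infty$. Suppose that $\mathbb E(y_0^2\mid x_0)\le B$ and $|\mathbb E(y_0^*-y_0\mid x_0)|\le\beta$. The predictor (7), trained on $(x_j,y_j)$ for $j=1,\dots,k$, satisfies*
$$
\mathbb E\{y_0^*-\widehat y(x_0)\}^2\le\inf_\gamma\mathbb E(y_0^*-\gamma^Tx_0)^2+\frac{2Bd}{k+1}+3\beta^2.
$$

*Proof.* Let $H$ be the hat matrix of all $k+1$ points. Put $h_i=H_{ii}$ and $z_i=\sum_{j\ne i}H_{ij}y_j$. The prediction for point $i$ from the others is $\widehat y_i=(1-h_i)z_i$. Direct expansion gives
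$$
(y_i-\widehat y_i)^2=\{y_i-(Hy)_i\}^2+(2h_i-h_i^2)(y_i^2-z_i^2),\qquad \widehat y_i-(Hy)_i=-h_i(y_i+z_i).
$$
Fix $\gamma$ such that $u_i=\gamma^Tx_i$ is square integrable. The second identity implies
$$
\tfrac13(\widehat y_i-u_i)^2\le\{(Hy)_i-u_i\}^2+h_i^2(y_i^2+z_i^2).
$$
Add this to the first identity and sum over $i$. By Pythagoras' theorem and $0\le h_i\le1$,
$$
\|y-\widehat y\|^2+\tfrac13\|\widehat y-u\|^2\le\|y-u\|^2+2\sum_ih_iy_i^2.
$$
Since $\sum_ih_i\le d$, exchangeability yields
$$
\mathbb E(y_0-\widehat y_0)^2-\mathbb E(y_0-u_0)^2\le\frac{2Bd}{k+1}-\tfrac13\mathbb E(\widehat y_0-u_0)^2.
$$
Replacing $y_0$ by $y_0^*$ changes the left-hand side by at most $2\beta\,\mathbb E|\widehat y_0-u_0|$. This is at most $3\beta^2+\frac13\mathbb E(\widehat y_0-u_0)^2$. $\square$

### C.2 Prediction error

Let $\sigma_*^2(r)$ be the infimum in (1) after $U_{r-}$ is added to the features. By (C1),
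$$
\sigma_*^2(r)\le\min\Big\{\sigma_W^2(r),\ C\int_r^1G^2\,ds\Big\}. \tag{C3}
$$
For a patient in group $a$, put $\varepsilon(r)=Y-f(r)$. We show that
$$
\mathbb E\{\mathbb I(T\ge r)\varepsilon(r)^2\}\le\sigma_*^2(r)+C\int_r^1G(s)^2\Big\{\rho(s)+\frac1{n\kappa}\Big\}\,ds. \tag{C4}
$$

Condition on group $a+1$ and on the number $k$ at risk at $r$ in group $a+2$. Apply Lemma C.2 to the law of a patient at risk at $r$, with $y^*=Y-U_{r-}$ and $d=q+2\le3q$. By (C1) and independent censoring, we may take
$$
B=CK(r)\int_r^1\frac{X_{r,s}^2\,\chi(s)G(s)^2}{K(s)}\,ds,\qquad
\beta=\bar\lambda\int_r^1\{|X_{r,s}-1|+1-\chi(s)\}G(s)\,ds.
$$
The count $k$ is binomial, so $\mathbb P(T\ge r)\,\mathbb E(k+1)^{-1}\le1/\{mK(r)\}$. As $G$ is nonincreasing, any measurable $A\subset[0,1]$ satisfies $(\int_AG)^2\le2\int_A(1-s)G^2\,ds$. Apply this to $\{s\ge r:\chi(s)=0\}$, and apply the Cauchy–Schwarz inequality to the other part of $\beta$. The left-hand side of (C4) is then at most
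$$
\sigma_*^2(r)+C\int_r^1G^2\;\mathbb E\Big[\frac{q\chi}{nK}X_{r,s}^2+(1-\chi)(1-s)+(X_{r,s}-1)^2\Big]ds.
$$
On $\Omega$, $\chi(s)=1$ implies $q/\{nK(s)\}=\rho(s)$, while $\chi(s)=0$ implies $1-s\le C\rho(s)$. Off $\Omega$, the bracket is at most $Cn^3$, because $\chi=1$ forces $q\le n$ and because $1/\kappa\le n$. Lemma C.1 now gives (C4).

Integrate (C4) against $d\nu$, and use (C2) and (C3). Writing $A_K=\int_0^1ds/K$, we obtain
$$
\int_0^1\mathbb E\{\mathbb I(T\ge r)\varepsilon(r)^2\}\,d\nu(r)\le\min\Big\{\int_0^1\sigma_W^2\,d\nu,\ CA_K\Big\}+C\mathcal E+\frac{CA_K}{n\kappa}. \tag{C5}
$$

### C.3 One group

The weights $w$ redistribute the mass of each censored patient among those still at risk (Efron, 1967). Start from the full-data mean $\overline Y_a$ of group $a$, and process the censorings in time order.

A censoring of $i\in\mathcal C$ at time $r$ changes the weighted mean by $-w(r)\{Y_i-\overline Y(r)\}/m$, where $\overline Y(r)$ is the risk-set average. A patient censored while alone at risk causes a loss $D_a=wY_i/m\le Y_i$. This happens at most once, and otherwise we set $D_a=0$. Adding the augmentation gives the exact decomposition
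$$
\widehat\psi_a=\overline Y_a+M_a-D_a,
$$
$$
M_a=-\frac1m\sum_i\int_0^1w(r-)\frac{R}{R-1}\,\mathbb I(R\ge2)\,\{\varepsilon_i(r)-\bar\varepsilon(r)\}\,dN_i^C(r),
$$
where $N_i^C$ counts the censoring of patient $i$ and $\bar\varepsilon$ is the risk-set average.

If a patient is censored alone, no other patient in the group is alive and uncensored at time 1. Hence, for $C_0$ large,
$$
\mathbb ED_a^2\le m\,\mathbb E(Y^2)\,(1-\kappa e^{-\bar\lambda})^{m-1}\le n^{-8}. \tag{C6}
$$

Condition on the other groups and on the full data of group $a$. The compensators $J_i\,d\Lambda$ cancel in $M_a$, because the integrands sum to zero over the risk set. So $M_a$ is a martingale integral. The isometry, and the fact that centering reduces a sum of squares, give
$$
m\,\mathbb EM_a^2\le\int_0^1\mathbb E\Big[w(r-)^2\Big(\frac R{R-1}\Big)^2\mathbb I(R\ge2)\,J_1(r)\,\varepsilon_1(r)^2\Big]d\Lambda(r).
$$

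On $\{J_1(r)=1\}$, we have $R(r)=R'(r)+1$ and $w(r-)=v'(r-)$, where $R'$ and $v'$ are formed from the other $m-1$ patients of the group. These are independent of $J_1(r)\varepsilon_1(r)^2$. By Lemma C.1,
$$
\mathbb E\big[v'(r-)^2\{1+1/R'(r)\}^2\,\mathbb I\{R'(r)\ge1\}\big]\le\frac1{K(r)^2}\Big(1+\frac C{n\kappa}\Big).
$$
Also $\mathbb E\{J_1\varepsilon_1^2\}=K(r)\,\mathbb E\{\mathbb I(T\ge r)\varepsilon^2\}$ and $d\Lambda/K=d\nu$. With (C5), this gives
$$
m\,\mathbb EM_a^2\le\int_0^1\sigma_W^2\,d\nu+C\mathcal E+\frac{CA_K}{n\kappa}. \tag{C7}
$$
In particular, $M_a$ is square integrable and has conditional mean zero.

### C.4 Combining the groups

Each $M_a$ is orthogonal to every $\overline Y_{a'}$. For two distinct groups, choose the labels so that $M_{a'}$ does not use group $a$. This is possible because one of $a-a'$ and $a'-a$ lies outside $\{1,2\}$ modulo 5. Conditioning as in Section C.3 then gives $\mathbb E(M_aM_{a'})=0$.

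It follows that $\widehat\psi^{\circ}=\frac15\sum_a(\overline Y_a+M_a)$ is unbiased. By (C7),
$$
5m\,\mathbb E(\widehat\psi^{\circ}-\psi)^2\le V_W+C\mathcal E+\frac{CA_K}{n\kappa}.
$$
The right-hand side is at most $C/\kappa$. Replacing $5m$ by $n$ therefore adds at most $C/(n\kappa)$.

Finally, (C6) gives $\|\widehat\psi^{*}-\widehat\psi^{\circ}\|_{L^2}\le n^{-4}$. This proves the bias bound, and it changes $n$ times the mean squared error by at most $Cn^{-3}$. Since $A_K\ge1$, (8) follows. $\square$
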